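# A SHORT PROOF OF THE WORST-CASE RARE-EVENT RATE UNDER I.I.D. CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the largest probability, over a family of real-valued i.i.d. models, that the sample mean falls in a given set. Blanchet, Dolan, and Lam identified its exponential decay rate for closed sets whose large deviations rate, under each model, is positive, finite and equal to that of the interior. Their argument relies on Cramér's theorem. We give a short proof from first principles, in which the lower bound comes from expanding a square inside a Gaussian weight. It uses no change of measure, law of large numbers, subadditivity or convex duality theorem. It needs no moment assumption, and it covers every Borel set whose rate under each model equals that of its interior.

## 1 INTRODUCTION

A robust estimate of a rare-event probability is the largest value that the probability takes over a set of plausible models. For a random walk it is natural to admit only models with i.i.d. increments. The main theorem of Blanchet, Dolan, and Lam (2014, Theorem 2) states that, under a regularity condition on the event, this worst-case probability decays at the smallest large deviations rate among the admitted models. A related robust form of Cramér's theorem appears in the study of risk measures (Föllmer and Knispel 2011).

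The published proof takes only a few lines, but it quotes both halves of Cramér's theorem, and the difficulty lies there. Indeed, for a family with one member the statement is Cramér's theorem for the set in question. The lower bound is the harder half. It has been proved by exponential tilting (Cramér 1938; Dembo and Zeitouni 1998), by subadditivity and convex duality (Bahadur and Zabell 1979; Cerf and Petit 2011), and by relative entropy (Yu 2022).

Our contribution is a complete proof that avoids these tools. Let $T_n$ be a sum of $n$ independent copies of $Y$, and let $t>0$. Expanding a square shows that

$$E e^{-tT_n^2}\ \ge\ \Big(\inf_{\theta} E e^{\theta Y-tY^2}\Big)^n .$$

The Gaussian weight on the left is negligible unless $T_n/n$ is near zero, while for small $t$ the infimum on the right is nearly $\inf_\theta Ee^{\theta Y}$. These two observations give the lower bound. Beyond independence, the whole proof uses only Markov's inequality, the Bolzano-Weierstrass theorem and the basic convergence theorems of integration.

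Section 2 fixes the notation and recalls why the i.i.d. constraint matters. Section 3 proves the main theorem and compares the argument with earlier ones. Section 4 illustrates the key inequality on examples.

## 2 PROBLEM FORMULATION

For a distribution $H$ on $\mathbb R$, let $P_H$ and $E_H$ denote probability and expectation when $X_1,X_2,\ldots$ are i.i.d. with law $H$. Put $S_0=0$ and $S_n=X_1+\cdots+X_n$. For a Borel set $A\subseteq\mathbb R$, write $A_n=\{S_n/n\in A\}$. Define

$$\psi_H(\theta)=\log E_He^{\theta X_1},\qquad I_H(x)=\sup_{\theta\in\mathbb R}\big(\theta x-\psi_H(\theta)\big),\qquad \bar I_H(A)=\inf_{x\in A}I_H(x).$$

All three may equal $+\infty$, and $I_H\ge0$ because $\psi_H(0)=0$. We use the conventions $\inf\emptyset=\infty$ and $\log 0=-\infty$. Given a nonempty family $\mathscr P$ of distributions, the quantity of interest is

$$V_n=\sup_{H\in\mathscr P}P_H(A_n).$$

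The motivation for $V_n$ comes from what happens without the i.i.d. constraint. Let $P_G^n$ be the law of $(X_1,\ldots,X_n)$ under a baseline $G$, let $R$ denote Kullback-Leibler divergence, and put

$$v_n=\sup\{Q(A_n): R(Q\|P_G^n)\le\eta_n\},$$

where $Q$ ranges over all laws on $\mathbb R^n$. The preliminary result of Blanchet, Dolan, and Lam (2014, Theorem 1) shows how conservative $v_n$ is. We include it for completeness, and Section 3 does not use it.

**Theorem 1** Let $p_n=P_G(A_n)$. Suppose that $\eta_n=o(n)$ and that, for some $\delta>0$ and all large $n$, we have $\eta_n\ge\delta$ and $0<p_n\le e^{-\delta n}$. Then $v_n=(1+o(1))\,\eta_n/(-\log p_n)$.

### 2.1 Proof of Theorem 1

We use the standard reduction to a two-point space (Kullback and Leibler 1951). Let $n$ be large, and write $\ell_n=-\log p_n$ and $h(q)=-q\log q-(1-q)\log(1-q)$. If $Q(A_n)=q$, Jensen's inequality on $A_n$ and on its complement gives

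$$R(Q\|P_G^n)\ \ge\ d_n(q):=q\ell_n-h(q)-(1-q)\log(1-p_n),$$

with equality for $Q=qP_G^n(\cdot|A_n)+(1-q)P_G^n(\cdot|A_n^c)$. Thus $v_n$ is the largest $q\in[0,1]$ with $d_n(q)\le\eta_n$. Since $d_n(p_n)=0$ and $d_n(1)=\ell_n>\eta_n$, continuity gives $d_n(v_n)=\eta_n$, so that

$$v_n\ell_n=\eta_n+h(v_n)+o(1).$$

As $h$ is bounded and $\ell_n\ge\delta n$, we get $v_n\to0$, and hence $h(v_n)\to0$. Therefore $v_n\ell_n=\eta_n+o(1)=(1+o(1))\eta_n$. □

## 3 THE MAIN RESULT

### 3.1 A Direct Proof of the Rate Characterization

**Theorem 2** Let $\mathscr P$ be a nonempty family of distributions on $\mathbb R$. Let $A$ be a Borel set whose interior satisfies $\bar I_H(\mathrm{int}(A))=\bar I_H(A)$ for every $H\in\mathscr P$. Then

$$\lim_{n\to\infty}\frac1n\log\sup_{H\in\mathscr P}P_H(A_n)=-\inf_{H\in\mathscr P}\bar I_H(A).$$

This contains Theorem 2 of Blanchet, Dolan, and Lam (2014), which also assumes that $A$ is closed and that $0<\bar I_H(A)<\infty$. We write sup and inf for their max and min, since attainment is not needed.

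*Proof.* Put $J=\inf_{H\in\mathscr P}\bar I_H(A)\in[0,\infty]$.

*Lower bound.* Let $c>J$ be real and put $r=e^{-c}\in(0,1)$. By hypothesis there are $H\in\mathscr P$ and $x\in\mathrm{int}(A)$ with $I_H(x)<c$. Write $E=E_H$, $Y=X_1-x$ and $T_n=S_n-nx$. The inequality $I_H(x)<c$ then reads

$$\inf_{\theta\in\mathbb R}Ee^{\theta Y}>r. \tag{1}$$

We first show that there is a $t>0$ such that

$$Ee^{\theta Y-tY^2}\ge r\quad\text{for all }\theta\in\mathbb R. \tag{2}$$

If not, then for each $k\ge1$ some $\theta_k$ satisfies $Ee^{\theta_kY-Y^2/k}<r$. Pass to a subsequence along which $\theta_k\to\theta_*\in[-\infty,\infty]$. Then $e^{\theta_kY}$ has a pointwise limit $Z\in[0,\infty]$, and Fatou's lemma gives $EZ\le r$. If $\theta_*$ is finite, then $Z=e^{\theta_*Y}$, contradicting (1). If $\theta_*$ is infinite, then $EZ<\infty$ forces $\theta_kY\le0$ almost surely for all large $k$. Bounded convergence then gives $Ee^{\theta_kY}\to EZ\le r$, again contradicting (1). This proves (2).

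Now expand the square. For every real $s$, (2) with $\theta=-2ts$ gives

$$Ee^{-t(s+Y)^2}=e^{-ts^2}\,Ee^{-2tsY-tY^2}\ \ge\ r\,e^{-ts^2}. \tag{3}$$

The increment $T_n-T_{n-1}$ is a copy of $Y$ independent of $T_{n-1}$, so (3) yields $Ee^{-tT_n^2}\ge r\,Ee^{-tT_{n-1}^2}$. Since $T_0=0$, it follows that $Ee^{-tT_n^2}\ge r^n$.

Choose $\varepsilon>0$ with $(x-\varepsilon,x+\varepsilon)\subseteq A$. Outside $A_n$ we have $|T_n|\ge\varepsilon n$, and so

$$r^n\ \le\ Ee^{-tT_n^2}\ \le\ P_H(A_n)+e^{-t\varepsilon^2n^2}. \tag{4}$$

The last term is $o(r^n)$. Hence $V_n\ge\frac12e^{-nc}$ for all large $n$.

*Upper bound.* Let $0<c<J$ and take any $H\in\mathscr P$. Since $I_H>c$ on $A$, the set $A$ is covered by the open half-lines

$$B_\theta=\{y:\theta y-\psi_H(\theta)>c\},\qquad\theta\ne0,\quad\psi_H(\theta)<\infty.$$

By Markov's inequality,

$$P_H(S_n/n\in B_\theta)\le e^{-nc}\,E_He^{\theta S_n-n\psi_H(\theta)}=e^{-nc}.$$

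The half-lines with $\theta>0$ all point to the right. Their union, if nonempty, is the union of an increasing sequence of them, so it also contains $S_n/n$ with probability at most $e^{-nc}$. The same holds for $\theta<0$. Thus $P_H(A_n)\le2e^{-nc}$ for every $H\in\mathscr P$, and hence $V_n\le2e^{-nc}$ for all $n$.

Letting $c\downarrow J$ in the first bound and $c\uparrow J$ in the second gives

$$-J\le\liminf_{n\to\infty}\frac1n\log V_n\le\limsup_{n\to\infty}\frac1n\log V_n\le-J.$$

The first inequality is trivial when $J=\infty$, and the last is trivial when $J=0$, so all cases are covered. □

### 3.2 Comparison with Earlier Proofs

The simplification is in the lower bound. Since (2) holds for every $\theta$, the walk can select the parameter itself, as $\theta=-2tT_{n-1}$. We never have to find an optimal parameter or show that the rare event is typical under another law. The earlier routes require the following steps.

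- **Tilting.** The proof in Dembo and Zeitouni (1998, Theorem 2.2.3), the text that Blanchet, Dolan, and Lam cite, begins with bounded increments. It shows that an optimal parameter exists, differentiates $\psi_H$ to identify the tilted mean, changes measure and applies the law of large numbers. One-sided laws are treated separately, and a compactness argument removes the truncation. Our verification of (2) is the counterpart of these last two steps. Everything before them is replaced by (3) and (4).

- **Subadditivity.** The short proof of Cerf and Petit (2011, arXiv version) establishes a dual identity by truncation and Fubini's theorem. It then obtains existence and concavity of the limit by a block decomposition, and inverts the Legendre transform in three cases. The conclusion concerns half-lines, so general sets need a further step.

- **Entropy.** The proof in Yu (2022) applies the law of large numbers under an auxiliary law and obtains the rate as a minimal relative entropy. A separate duality theorem identifies that rate with $I_H$.

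Several of our ingredients are borrowed. The upper bound is that of Chernoff (1952), arranged so that the mean plays no role. Using one model for the lower bound and a uniform estimate for the upper bound follows Blanchet, Dolan, and Lam (2014). The proof of (2) adapts the compactness step mentioned above.

The lower bound also has relatives elsewhere. Transforms of the form $Ee^{\theta Y-tY^2}$ occur in self-normalized large deviations (Shao 1997). Iterating a pointwise inequality such as (3) is the classical test-function bound for positive operators (Wielandt 1950). Choosing a parameter in the direction of the running sum and expanding a square is familiar from approachability (Blackwell 1956) and game-theoretic probability (Shafer and Vovk 2001). We are not aware of an earlier use of (3) to prove Cramér's lower bound.

## 4 EXAMPLES

First let $H$ be standard normal, so that $I_H(x)=x^2/2$. With $Y=X_1-x$, a Gaussian integral gives

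$$Ee^{\theta Y-tY^2}=\frac{1}{\sqrt{1+2t}}\exp\Big(-\frac{x^2}{2}+\frac{(\theta-x)^2}{2(1+2t)}\Big).$$

The best constant in (2) is therefore $r=(1+2t)^{-1/2}e^{-x^2/2}$. The Gaussian weight costs $\frac12\log(1+2t)$ in the exponent, and this cost vanishes as $t\downarrow0$.

Next let $H$ be binomial with $m\ge1$ trials and success probability $p\in(0,1)$, and take $x=m$. No exponential tilt of $H$ has mean $x$, so the tilting proof treats this point separately. Here, for every $t\ge0$, the transform $Ee^{\theta Y-tY^2}$ decreases to $P_H(Y=0)=p^m$ as $\theta\to\infty$. Thus (2) holds for every $t>0$ with $r=p^m=e^{-I_H(m)}$, and the Gaussian weight costs nothing.

## REFERENCES

Bahadur, R. R., and S. L. Zabell. 1979. "Large deviations of the sample mean in general vector spaces". *Annals of Probability* 7 (4): 587–621.

Blackwell, D. 1956. "An analog of the minimax theorem for vector payoffs". *Pacific Journal of Mathematics* 6 (1): 1–8.

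Blanchet, J., C. Dolan, and H. Lam. 2014. "Robust rare-event performance analysis with natural non-convex constraints". In *Proceedings of the 2014 Winter Simulation Conference*, edited by A. Tolk, S. Y. Diallo, I. O. Ryzhov, L. Yilmaz, S. Buckley, and J. A. Miller. Piscataway, NJ: IEEE.

Cerf, R., and P. Petit. 2011. "A short proof of Cramér's theorem in ℝ". *American Mathematical Monthly* 118 (10): 925–931. arXiv:1002.3496.

Chernoff, H. 1952. "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations". *Annals of Mathematical Statistics* 23 (4): 493–507.

Cramér, H. 1938. "Sur un nouveau théorème-limite de la théorie des probabilités". *Actualités Scientifiques et Industrielles* 736: 5–23.

Dembo, A., and O. Zeitouni. 1998. *Large deviations techniques and applications*. 2nd ed. New York: Springer-Verlag.

Föllmer, H., and T. Knispel. 2011. "Entropic risk measures: Coherence vs. convexity, model ambiguity and robust large deviations". *Stochastics and Dynamics* 11 (2–3): 333–351.

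Kullback, S., and R. A. Leibler. 1951. "On information and sufficiency". *Annals of Mathematical Statistics* 22 (1): 79–86.

Shafer, G., and V. Vovk. 2001. *Probability and finance: It's only a game!* New York: John Wiley and Sons.

Shao, Q.-M. 1997. "Self-normalized large deviations". *Annals of Probability* 25 (1): 285–328.

Wielandt, H. 1950. "Unzerlegbare, nicht negative Matrizen". *Mathematische Zeitschrift* 52: 642–648.

Yu, L. 2022. "The entropy method in large deviation theory". arXiv:2210.13121.
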